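\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gl}{GL}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\spn}{span}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}

\title{The minimal rank of a Riccati residual over an infinite field, and the exact scope of Lin and Wimmer's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the minimal rank of the Riccati residual \(XDX+AX-XB-C\), for arbitrary coefficients over an infinite field and unrestricted \(X\).
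It is the least nonnegative integer for which an explicit system of linear inequalities has an integer solution.
The linear programming relaxation of this system, rounded up, is in error by at most one, and over \(\mathbb Q\) it can be computed in polynomial time.
Three consequences hold over every infinite field.
Extending the field lowers the minimal rank by at most one.
A Riccati equation with invertible \(D\) can be solved up to a residual of rank at most one.
A monic matrix polynomial is a product of two monic factors of prescribed degrees, up to an error of rank at most one.
For \(D=0\) the system reduces to a closed formula.
Finally, over every field, we find all pairs \((A,B)\) for which the rank-minimization conjecture of Lin and Wimmer holds for every \(C\).
\end{abstract}

\section{Introduction}

Fix a field \(K\), positive integers \(m,n\), and matrices
\[
A\in K^{m\times m},~
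B\in K^{n\times n},~
C\in K^{m\times n},~
D\in K^{n\times m}.
\]
The (nonsymmetric) algebraic Riccati equation in the unknown \(X\in K^{m\times n}\) is
\begin{equation}\label{eq:Riccati}
\cR(X):=XDX+AX-XB-C=0.
\end{equation}
For \(D=0\) it is the Sylvester equation, whose solvability is decided by the matrices
\[
M_C=\begin{pmatrix}A&C\\0&B\end{pmatrix},
~
M_0=\begin{pmatrix}A&0\\0&B\end{pmatrix}.
\]

\begin{theorem}{\rm \cite{Roth1952}}\label{thm:Roth}
The equation \(AX-XB=C\) has a solution if and only if \(M_C\) and \(M_0\) are similar.
\end{theorem}

When there is no solution, one may ask how small the rank of the residual can be made.
Lin and Wimmer \cite{LinWimmer2011} answered this for the equation \(AX-YB=C\) in two unknowns.
For one unknown they proposed the following answer.

\begin{conjecture}\label{con:LW}
For all \(A,B,C\),
\begin{equation}\label{eq:LW}
\min_{X\in K^{m\times n}}\rank(AX-XB-C)
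=
\min_{P\in\Gl(m+n,K)}\rank(PM_C-M_0P).
\end{equation}
\end{conjecture}

Ferrante and Wimmer \cite{FerranteWimmer2013} proved \eqref{eq:LW} over \(\mathbb C\) in two cases: when every common eigenvalue is nonderogatory for \(A\) or for \(B\), and when every common eigenvalue is semisimple for both.
The left-hand side had been treated earlier by Tian \cite{Tian2000} for idempotent \(A\) and \(B\).
Recently Shi, Zhang and Zhang \cite{ShiZhangZhang2026} refuted the conjecture by an example with \(m=n=3\), and asked when the two sides differ.
Their example also reopens the question behind the conjecture, namely what the minimal rank is.

For \(D\neq0\), even solvability is delicate.
Solutions of \eqref{eq:Riccati} correspond to invariant subspaces of
\[
T=\begin{pmatrix}A&C\\D&B\end{pmatrix}
\]
that are complementary to \(K^m\oplus0\); see \cite{BiniIannazzoMeini2012}.
Such subspaces exist if \(T\) is diagonalizable over \(K\), but not in general.
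The same obstacle appears in the factorization of monic matrix polynomials \cite{GohbergLancasterRodman1982}.
There Kazimirskii \cite{Kazimirskii1980} gave a test for the existence of a factor, in terms of a matrix containing indeterminates.
Krupnik \cite{Krupnik1992} proved over \(\mathbb C\) that a factorization into linear factors exists if all elementary divisors have degree at most two.

In this paper we solve the rank-minimization problem for the full equation \eqref{eq:Riccati}, with no spectral hypothesis.
Put
\[
\rho=\min_{X\in K^{m\times n}}\rank\cR(X),
\]
and let \(K\) be infinite.
Theorem~\ref{thm:main} shows that \(\rho\) is a distance between Weyr characteristics, as the right-hand side of \eqref{eq:LW} is.
However, the Weyr characteristics to be compared belong to two invariant subspaces of \(T\).
The same theorem expresses \(\rho\) as the value of an explicit integer program.
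Theorem~\ref{thm:gap} shows that the value \(\rho^*\) of the corresponding linear program satisfies
\[
\lceil\rho^*\rceil\le\rho\le\lceil\rho^*\rceil+1,
\]
and that these bounds persist when \(X\) ranges over any extension field.
For \(K=\mathbb Q\), the number \(\rho^*\) is computable in polynomial time (Theorem~\ref{thm:algorithm}).
Theorem~\ref{thm:rank-one} shows that, whatever the size and the Jordan structure, an error of rank one suffices to solve \eqref{eq:Riccati} when \(D\) is invertible, and to split a monic matrix polynomial into two monic factors of prescribed degrees.

We then return to \(D=0\).
Over an infinite field the integer program has a closed solution (Proposition~\ref{prop:Sylvester}).
Over every field, Theorem~\ref{thm:pairs} gives a necessary and sufficient condition on \((A,B)\) for \eqref{eq:LW} to hold for all \(C\).

\section{Background and quoted results}\label{sec:background}

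As in \cite{ShiZhangZhang2026}, we write \(\alpha\) and \(\gamma\) for the left-hand and right-hand sides of \eqref{eq:LW}.
The next statement combines \cite[Lemma~1.4]{FerranteWimmer2013} with Theorem~\ref{thm:Roth}.

\begin{proposition}\label{prop:basic}
Over every field, \(\gamma\le\alpha\), and \(\gamma=0\) implies \(\alpha=0\).
\end{proposition}

A square matrix defines a \(K[t]\)-module, and all modules below are finite dimensional over \(K\).
The letter \(p\) denotes a monic irreducible polynomial.
For \(k\ge1\), let \(w^M_{p,k}\) be the number of elementary divisors \(p^l\) of the module or matrix \(M\) with \(l\ge k\).
The family \(w^M\) is the \emph{Weyr characteristic} of \(M\).
Writing \(\ker_M g\) for the kernel of a polynomial \(g\) on \(M\), we have
\begin{equation}\label{eq:Weyr}
w^M_{p,k}\deg p=\dim\bigl(p^{k-1}M\cap\ker_Mp\bigr)=\dim M/\bigl(pM+\ker_Mp^{k-1}\bigr).
\end{equation}
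Hence the Weyr characteristic cannot increase on passing to a submodule or a quotient.

The following theorem is due to Silva and Zaballa, and to Thompson \cite{Thompson1980} for rank one.
It is usually stated as an interlacing of invariant factors.
We need it only in Section~\ref{sec:Sylvester}.

\begin{theorem}{\rm \cite{Silva1988,Zaballa1991}}\label{thm:SZ}
For \(G,G'\in K^{s\times s}\) over any field,
\[
\min_{P\in\Gl(s,K)}\rank(PG-G'P)=\max_{p,k}\bigl|w^G_{p,k}-w^{G'}_{p,k}\bigr|.
\]
\end{theorem}

We next put the minimization problem in geometric form.
Let \(V=K^{m+n}\), with \(t\) acting as \(T\), and set
\[
\pi=\begin{pmatrix}0&I_n\end{pmatrix},
~
U=\ker\pi.
\]
The \emph{defect} of a subspace \(W\subseteq V\) is \(\dim(W+TW)/W\).
The complements of \(U\) are the spaces \(W_X=\im\binom{-X}{I_n}\), and
\begin{equation}\label{eq:graph}
T\begin{pmatrix}-X\\I_n\end{pmatrix}
=
\begin{pmatrix}-X\\I_n\end{pmatrix}(B-DX)-\begin{pmatrix}\cR(X)\\0\end{pmatrix}.
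\end{equation}
Thus \(W_X\) has defect \(\rank\cR(X)\), and \(\rho\) is the least defect of a complement of \(U\).

Let \(\mu\) be the minimal polynomial of \(T\), and define
\[
\Lambda=K[t]/(\mu),
~
\Omega=\{(p,k):k\ge1,~p^k\mid\mu\}.
\]
For \(S\subseteq\Omega\) and \(x\in\mathbb R^\Omega\), put
\[
x(S)=\sum_{(p,k)\in S}x_{p,k}\deg p,
\qquad
\|S\|=\sum_{(p,k)\in S}\deg p,
\qquad
h_S(p,k)=\#\{i\le k:(p,i)\in S\}.
\]
For a \(\Lambda\)-module \(M\), define
\begin{equation}\label{eq:HS}
H_S(M)=\sum_{(p,k)\in S}p^{\,k-h_S(p,k)}\ker_Mp^k .
\end{equation}
Our formula for \(\rho\) is in terms of the ranks
\[
f(S)=\dim\pi H_S(V).
\]

Call \(\cF\) a \emph{natural subspace} if it assigns a subspace \(\cF(M)\subseteq M\) to each \(\Lambda\)-module \(M\), in such a way that \(\varphi\cF(M)\subseteq\cF(N)\) for every homomorphism \(\varphi:M\to N\).
The next lemma is a form of the classical description of hyperinvariant subspaces \cite{FillmoreHerreroLongstaff1977}.
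We prove it in the notation that we need.

\begin{lemma}\label{lem:natural}
The natural subspaces are exactly the \(H_S\) with \(S\subseteq\Omega\).
They commute with direct sums, and \(H_S(K[t]/(p^l))\) is the submodule of length \(h_S(p,l)\).
In particular,
\[
\dim H_S(M)=w^M(S),
\]
and \(h_{S'}\le h_S\) implies \(f(S')\le f(S)\).
\end{lemma}

\begin{proof}
Let \(\cF\) be natural.
Multiplication by \(t\) is a homomorphism, so \(\cF(M)\) is a submodule.
The inclusions and projections of a direct sum show that \(\cF\) commutes with direct sums.
Hence \(\cF\) is determined by the lengths \(h(p,l)\) of \(\cF(K[t]/(p^l))\), where \(h(p,0)=0\).
The injection \(K[t]/(p^{l-1})\to K[t]/(p^l)\) and the surjection in the opposite direction give
\[
h(p,l-1)\le h(p,l)\le h(p,l-1)+1.
\]
So \(h=h_S\) for a unique \(S\).

Conversely, \(H_S\) is natural by \eqref{eq:HS}.
On \(K[t]/(p^l)\), the term of \eqref{eq:HS} indexed by \((p,k)\) has length \(h_S(p,k)\) if \(k\le l\).
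If \(k>l\), it has length \(\max\{0,h_S(p,k)-(k-l)\}\le h_S(p,l)\).
The terms belonging to other primes vanish.
Thus the sum has length \(h_S(p,l)\), and the last assertions follow by adding over the elementary divisors.
\end{proof}

\section{The minimal rank}\label{sec:main}

We shall build an optimal complement of \(U\) from an invariant subspace and several Krylov sequences \(v,Tv,\dots,T^{l-1}v\).
Both ingredients come from the following dimension count, which is of the kind used in Kleiman's transversality theorem \cite{Kleiman1974}.

\begin{lemma}\label{lem:count}
Let \(K\) be infinite, and let \(\cL\) be a linear space of maps \(E\to E'\) between finite dimensional vector spaces.
Let \(E_1,\dots,E_s\) be subspaces of \(E\).
Suppose that every nonzero \(v\in E\) lies in some \(E_i\) with \(\dim\cL v\ge\dim E_i\).
Then \(\cL\) contains an injective map.
\end{lemma}

\begin{proof}
Let a bar denote extension of scalars to an algebraic closure.
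Consider the locally closed sets
\[
Z_i=\bigl\{([v],\varphi)\in\mathbb P(\bar E_i)\times\bar\cL:\dim\bar\cL v\ge\dim E_i,~\varphi v=0\bigr\}.
\]
The base \(\mathbb P(\bar E_i)\) has dimension \(\dim E_i-1\), and each nonempty fibre over it has dimension at most \(\dim\cL-\dim E_i\).
Hence \(\dim Z_i<\dim\cL\), and some nonzero polynomial on \(\bar\cL\) vanishes on the projections of all the \(Z_i\).
As \(K\) is infinite, this polynomial is nonzero at some \(\varphi\in\cL\).
A nonzero \(v\in E\) with \(\varphi v=0\) would give a point \(([v],\varphi)\) of some \(Z_i\).
So \(\varphi\) is injective.
\end{proof}

The first application is an analogue, for Jordan chains, of Rado's theorem on independent transversals \cite{Rado1942}.

\begin{proposition}\label{prop:Hall}
Let \(M\) be a \(\Lambda\)-module.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(\pi\varphi\) is injective for some \(\varphi\in\Hom_\Lambda(M,V)\), then \(w^M(S)\le f(S)\) for all \(S\subseteq\Omega\).
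\item If \(\pi\varphi\) is surjective for some \(\varphi\in\Hom_\Lambda(M,V)\), then \(w^M(S)\ge n-f(\Omega\setminus S)\) for all \(S\subseteq\Omega\).
\end{enumerate}
If \(K\) is infinite, both converses hold.
\end{proposition}

\begin{proof}
In (i), \(\pi\varphi\) embeds \(H_S(M)\) in \(\pi H_S(V)\).
In (ii), it maps \(M/H_{\Omega\setminus S}(M)\) onto \(K^n/\pi H_{\Omega\setminus S}(V)\).
Both inequalities now follow from Lemma~\ref{lem:natural}.

For the converse of (i), let \(\cL=\{\pi\varphi:\varphi\in\Hom_\Lambda(M,V)\}\), and take \(v\in M\).
The assignment
\[
\cF(N)=\{\varphi v:\varphi\in\Hom_\Lambda(M,N)\}
\]
is a natural subspace, so it equals some \(H_S\).
Then \(v\in H_S(M)\) and
\[
\dim\cL v=f(S)\ge w^M(S)=\dim H_S(M).
\]
Lemma~\ref{lem:count} applies with the finitely many subspaces \(H_S(M)\).

For the converse of (ii), let \(\cL^*\) consist of the transposed maps \((K^n)^*\to M^*\), \(\eta\mapsto\eta\pi\varphi\).
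For a fixed \(\eta\), the assignment
\[
\cF(N)=\{u\in N:\eta\pi\varphi u=0\text{ for all }\varphi\in\Hom_\Lambda(N,V)\}
\]
is a natural subspace, say \(H_{\Omega\setminus S}\).
Taking \(N=V\) and \(\varphi\) the identity, we see that \(\eta\) lies in the annihilator \(E_S\) of \(\pi H_{\Omega\setminus S}(V)\).
The common kernel of the functionals in \(\cL^*\eta\) is \(\cF(M)\).
Therefore
\[
\dim\cL^*\eta=w^M(S)\ge n-f(\Omega\setminus S)=\dim E_S.
\]
By Lemma~\ref{lem:count}, some \(\pi\varphi\) has an injective transpose, and so is surjective.
\end{proof}

The second application concerns Krylov sequences.
Note that the kernel of \(\sigma\) need not be invariant.

\begin{lemma}\label{lem:Krylov}
Let \(K\) be infinite, let \(\sigma\) be a \(K\)-linear map defined on \(V\), and put \(l=\max_{v\in V}\dim\sigma(\Lambda v)\).
Then, for all \(v\) in a nonempty Zariski open subset of \(V\), the vectors
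\(
\sigma v,\sigma Tv,\dots,\sigma T^{l-1}v
\)
form a basis of \(\sigma(\Lambda v)\).
\end{lemma}

\begin{proof}
Linear independence is an open condition, and by the maximality of \(l\) it implies spanning.
So it suffices to find one \(v\) for which the vectors are independent.

Let \(E\) be the space of polynomials of degree less than \(l\).
Let \(\cL\) consist of the maps \(g\mapsto\sigma g(T)v\) on \(E\), where \(v\in V\).
For each monic divisor \(e\) of \(\mu\), put \(E_e=E\cap eK[t]\).
Take \(0\neq g\in E\) and \(e=\gcd(g,\mu)\).
Then
\[
g\in E_e,
\qquad
\dim E_e=l-\deg e,
\qquad
\cL g=\sigma g(T)V=\sigma e(T)V.
\]
Choose \(v_0\) with \(\dim\sigma(\Lambda v_0)=l\).
The subspace \(e(T)\Lambda v_0\) has codimension at most \(\deg e\) in the cyclic module \(\Lambda v_0\).
Hence \(\dim\cL g\ge l-\deg e\), and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{proposition}\label{prop:generators}
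Let \(r\ge0\) be an integer.
If \(\rho\le r\), then there are a submodule \(W_0\subseteq V\) and vectors \(v_1,\dots,v_r\in V\) such that
\begin{equation}\label{eq:generators}
W_0\cap U=0,
\qquad
U+W_0+\Lambda v_1+\dots+\Lambda v_r=V.
\end{equation}
The converse holds if \(K\) is infinite or if \(D=0\).
\end{proposition}

\begin{proof}
Let \(W\) be a complement of \(U\) of defect at most \(r\).
Put
\[
Y_i=\{v\in V:v,Tv,\dots,T^iv\in W\},
\qquad
d_i=\dim Y_i/Y_{i+1}.
\]
Then \(Y_0=W\), the number \(d_0\) is the defect of \(W\), and the decreasing sequence \((Y_i)\) stabilizes at a submodule \(W_0\).
The map \(T\) induces an injection \(Y_{i+1}/Y_{i+2}\to Y_i/Y_{i+1}\).
So \(Y_i\) is spanned by \(Y_{i+1}+TY_{i+1}\) and \(d_i-d_{i+1}\) further vectors.
There are \(d_0\le r\) such vectors altogether.
By descending induction on \(i\), they generate with \(W_0\) a submodule that contains \(W\).
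This gives \eqref{eq:generators}.

Conversely, assume \eqref{eq:generators} and let \(K\) be infinite.
For \(i=1,\dots,r\) we construct a subspace \(W_i\) of defect at most \(i\) such that
\[
W_i\cap U=0,
\qquad
U+W_i+\sum_{j>i}\Lambda v_j=V.
\]
Suppose that \(W_{i-1}\) is given, and let \(\sigma:V\to V/(U+W_{i-1})\) be the quotient map.
The vectors \(v\) with
\[
U+W_{i-1}+\Lambda v+\sum_{j>i}\Lambda v_j=V
\]
form a Zariski open set, which contains \(v_i\).
Since \(K\) is infinite, this set meets the open set of Lemma~\ref{lem:Krylov}.
Take \(v\) in both, and put
\[
W_i=W_{i-1}+\spn\{v,Tv,\dots,T^{l-1}v\}.
\]
By that lemma, \(W_i\cap U=0\) and \(U+W_i=U+W_{i-1}+\Lambda v\).
The defect has grown by at most one, because \(TW_i\subseteq W_i+TW_{i-1}+KT^lv\).
Finally, \(W_r\) is a complement of \(U\), so \(\rho\le r\).

If \(D=0\), then \(U\) is a submodule, and inductively so is each \(U+W_i\).
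Thus \(\sigma\) is a homomorphism, and the construction works over any field with \(v=v_i\) and \(l=\dim\sigma(\Lambda v_i)\).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \(K\) be infinite, and let \(r\ge0\) be an integer.
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is \(X\in K^{m\times n}\) with \(\rank(XDX+AX-XB-C)\le r\).
\item There are \(T\)-invariant subspaces \(M\) and \(N\) with
\[
M\cap U=0,
\qquad
N+U=V,
\qquad
\max_{p,k}\bigl|w^M_{p,k}-w^N_{p,k}\bigr|\le r.
\]
\item There is \(x\in\mathbb Z^\Omega\) with
\begin{equation}\label{eq:system}
n-f(\Omega\setminus S)-r\|S\|\le x(S)\le f(S)
\qquad\text{for all }S\subseteq\Omega.
\end{equation}
\end{enumerate}
The implications \textup{(a)}\(\Rightarrow\)\textup{(b)}\(\Rightarrow\)\textup{(c)} hold over every field.
\end{theorem}

\begin{proof}
(a)\(\Rightarrow\)(b).
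With the notation of \eqref{eq:generators}, take \(M=W_0\) and \(N=W_0+\sum_i\Lambda v_i\).
Then \(N\) contains \(M\) and is a quotient of \(M\oplus\Lambda^r\).
Since \(w^\Lambda_{p,k}=1\) on \(\Omega\), we get \(w^M\le w^N\le w^M+r\).

(b)\(\Rightarrow\)(c).
Take \(x=w^M\), and apply Proposition~\ref{prop:Hall} to the inclusions of \(M\) and \(N\) in \(V\).

(c)\(\Rightarrow\)(a).
We first turn \(x\) into a Weyr characteristic.
Replace its negative entries by zero.
This preserves the lower bounds in \eqref{eq:system}.
It also preserves the upper bounds, since the new \(x(S)\) is the old \(x(S')\) for some \(S'\subseteq S\), and \(f(S')\le f(S)\).

Next put \(y_{p,k}=x_{p,k}+r\).
Passing to complements in the lower bounds, we can write \eqref{eq:system} as
\begin{equation}\label{eq:two-upper}
x(S)\le f(S),
\qquad
y(S)\le f(S)+y(\Omega)-n
\qquad(S\subseteq\Omega).
\end{equation}
Suppose that \(x_{p,k}<x_{p,k+1}\), and interchange these two entries in both \(x\) and \(y\).
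Then \(y(\Omega)\) is unchanged, and \(x(S)\) and \(y(S)\) increase only if \(S\) contains \((p,k)\) but not \((p,k+1)\).
In that case their new values are the old values at the set \(S'\) obtained from \(S\) by replacing \((p,k)\) with \((p,k+1)\).
As \(h_{S'}\le h_S\), we have \(f(S')\le f(S)\).
So \eqref{eq:two-upper} is preserved.
After finitely many interchanges, \(x_{p,k}\) is nonnegative and nonincreasing in \(k\).
Hence \(x=w^M\) for some \(\Lambda\)-module \(M\), and \(y=w^{M\oplus\Lambda^r}\).

Consider the following two conditions on \(\varphi\in\Hom_\Lambda(M\oplus\Lambda^r,V)\): that \(\pi\varphi\) be injective on \(M\), and that \(\pi\varphi\) be surjective.
Each defines a Zariski open subset of this vector space, and both subsets are nonempty by Proposition~\ref{prop:Hall}.
Choose \(\varphi\) in their intersection.
Then \(W_0=\varphi(M)\) and the images of the \(r\) standard generators of \(\Lambda^r\) satisfy \eqref{eq:generators}.
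Proposition~\ref{prop:generators} gives \(\rho\le r\).
\end{proof}

\begin{remark}
In \textup{(b)}, the subspaces \(M\) and \(N\) need not be nested and need not have the same dimension.
Statement \textup{(b)} may be read as a corrected form of Conjecture~\ref{con:LW}, which by Theorem~\ref{thm:SZ} compares \(w^{M_C}\) with \(w^{M_0}\) instead.
\end{remark}

\section{Approximation within one}\label{sec:LP}

Let \(\rho^*\) be the least real \(r\ge0\) for which \eqref{eq:system} has a solution \(x\in\mathbb R^\Omega\).
This linear program is feasible, as \(x=0\), \(r=n\) shows, so its minimum is attained.
For a field \(F\supseteq K\), let \(\rho_F\) be the minimal rank of \(\cR(X)\) over \(X\in F^{m\times n}\).
Let \(\rho^{(q)}\) be the minimal rank over \(K\) for the coefficients \(A\otimes I_q\), \(B\otimes I_q\), \(C\otimes I_q\), \(D\otimes I_q\).

\begin{theorem}\label{thm:gap}
Let \(K\) be infinite.
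For every field \(F\supseteq K\),
\[
\lceil\rho^*\rceil\le\rho_F\le\rho\le\lceil\rho^*\rceil+1.
\]
Moreover, \(q\rho^*\le\rho^{(q)}<q\rho^*+2\) for all \(q\ge1\), so that \(\rho^*=\lim_{q\to\infty}\rho^{(q)}/q\).
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives \(\rho^*\le\rho\).
If a real vector \(x\) satisfies \eqref{eq:system} with \(r=\rho^*\), then its entrywise floor satisfies \eqref{eq:system} with \(r=\lceil\rho^*\rceil+1\).
By the same theorem, \(\rho\le\lceil\rho^*\rceil+1\).

Tensoring with \(I_q\) replaces \((V,\pi)\) by the direct sum of \(q\) copies.
This leaves \(\Omega\) unchanged and multiplies \(n\) and \(f\) by \(q\).
It therefore multiplies \(\rho^*\) by \(q\), and the bounds on \(\rho^{(q)}\) follow from those just proved.

Clearly \(\rho_F\le\rho\).
The minors of order \(\rho_F+1\) of \(\cR(X)\) are polynomials over \(K\) with a common zero in \(F^{m\times n}\).
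By the Nullstellensatz, they have a common zero \(X\) over a finite extension \(K'\) of \(K\), say of degree \(q\).
Replace each matrix entry by its image under the regular representation \(K'\to K^{q\times q}\).
This tensors the four coefficients with \(I_q\) and multiplies ranks by \(q\).
Hence \(q\rho^*\le\rho^{(q)}\le q\rho_F\).
\end{proof}

The system \eqref{eq:system} may have exponentially many inequalities, but this does not prevent efficient computation.
We use two results from \cite[Theorem~6.4.9 and Section~10.3]{GrotschelLovaszSchrijver1988}.
First, a rational linear program whose constraints have polynomially bounded encoding length can be solved in polynomial time, provided that a violated constraint can be found in polynomial time whenever one exists.
Second, a rational submodular function that can be evaluated in polynomial time can be minimized in polynomial time over the subsets of a finite set that are closed under a given list of implications.

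\begin{theorem}\label{thm:algorithm}
For \(K=\mathbb Q\), the number \(\rho^*\) can be computed in deterministic polynomial time.
A rational \(X\) with \(\rank\cR(X)\le\lceil\rho^*\rceil+1\le\rho_{\mathbb C}+1\) can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
The polynomial \(\mu\) can be computed and factored in polynomial time \cite{LenstraLenstraLovasz1982}.
Each \(f(S)\) is then obtained from \eqref{eq:HS} by linear algebra.
By \eqref{eq:two-upper}, finding a violated constraint reduces to minimizing \(f(S)-z(S)\) over \(S\), for a given \(z\in\mathbb Q^\Omega\).

Encode \(S\) by the set
\[
\Delta(S)=\{(p,l,i):(p,l)\in\Omega,~1\le i\le h_S(p,l)\}.
\]
These are exactly the subsets of \(\Delta(\Omega)\) that contain, along with \((p,l,i)\), those of
\[
(p,l,i-1),~(p,l+1,i),~(p,l-1,i-1)
\]
which belong to \(\Delta(\Omega)\).
By Lemma~\ref{lem:natural}, their unions and intersections correspond to sums and intersections of the spaces \(H_S(V)\).
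For any subspaces \(H,H'\) of \(V\),
\[
\dim\pi(H+H')+\dim\pi(H\cap H')\le\dim\pi H+\dim\pi H'.
\]
So \(f\) is submodular as a function of \(\Delta(S)\).
The function \(z(S)\) is linear in \(h_S\), and hence modular.
The two quoted results now yield \(\rho^*\) and an optimal \(x\).

Put \(r=\lceil\rho^*\rceil+1\), round \(x\) down, and form \(M\) as in the proof of Theorem~\ref{thm:main}.
Choose \(\varphi\in\Hom_\Lambda(M,V)\) and \(v_1,\dots,v_r\in V\) at random, with coordinates in fixed bases drawn independently and uniformly from \(\{1,\dots,2n(r+2)\}\).
Starting from \(W_0=\varphi(M)\), adjoin \(v_i,Tv_i,\dots\) for \(i=1,\dots,r\), each time for as long as independence modulo \(U\) is preserved.
By the proof of Proposition~\ref{prop:generators}, this produces a complement of defect at most \(r\), provided that \(r+2\) conditions hold.
These are the two open conditions in the proof of Theorem~\ref{thm:main}, and the conclusion of Lemma~\ref{lem:Krylov} for each \(v_i\), given the earlier choices.
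Each is ensured by the nonvanishing of a nonzero minor of degree at most \(n\).
By the Schwartz--Zippel lemma, all of them hold with probability at least \(1/2\).
The matrix \(X\) is read off from the complement.
\end{proof}

\begin{remark}
The error of one cannot be removed by a polynomial-time algorithm unless \(\mathrm P=\mathrm{NP}\).
Indeed, take an instance of three-dimensional matching \cite{Karp1972}, consisting of more than \(q\) triples in \(\{1,\dots,q\}^3\), in which every value occurs in every coordinate.
Let \(T\) have one Jordan block of size three for each triple, with distinct integer eigenvalues.
Let \(\pi\) send the Jordan chain of \((i,j,k)\), eigenvector first, to \(e_i,e_{q+j},e_{2q+k}\in\mathbb Q^{3q}\), and change basis so that \(\pi=(0~I)\).
Every invariant subspace is spanned by initial segments of the chains.
If \(\pi\) is bijective on it, then it contains \(q\) whole chains in order to reach the vectors \(e_{2q+k}\), and it has no room for anything else.
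So \(\rho=0\) if and only if there is a perfect matching.
\end{remark}

\section{Solvability and factorization up to rank one}\label{sec:rank-one}

In two classical situations the linear program can be solved by inspection.

\begin{lemma}\label{lem:balanced}
Let \(K\) be infinite, and put \(\theta=n/(m+n)\).
If \(\dim\pi H\ge\theta\dim H\) for every \(T\)-invariant subspace \(H\), then \(\rho^*=0\) and \(\rho\le1\).
\end{lemma}

\begin{proof}
Take \(x=\theta w^V\).
Then \(x(S)=\theta\dim H_S(V)\le f(S)\) for all \(S\).
Since \(x(\Omega)=n\), we also have \(x(S)=n-x(\Omega\setminus S)\ge n-f(\Omega\setminus S)\).
Thus \(\rho^*=0\), and Theorem~\ref{thm:gap} applies.
\end{proof}

\begin{theorem}\label{thm:rank-one}
Let \(K\) be infinite.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(m=n\) and \(D\) is invertible, then \(\rank(XDX+AX-XB-C)\le1\) for some \(X\in K^{n\times n}\).
\item Let \(L\in K[t]^{s\times s}\) be monic of degree \(d\), and let \(0<j<d\).
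Then
\[
L(t)=L_1(t)L_2(t)+u(t)v(t)^{\mathsf T},
\]
where \(L_1,L_2\in K[t]^{s\times s}\) are monic of degrees \(j\) and \(d-j\), and \(u,v\in K[t]^s\) satisfy \(\deg u<j\) and \(\deg v<d-j\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let \(H\) be invariant.
The restriction of \(\pi T\) to \(U\) is \(D\), so \(\pi T\) embeds \(H\cap U\) in \(\pi H\).
Hence \(\dim H\le2\dim\pi H\), and Lemma~\ref{lem:balanced} applies.

(ii) Identify \(V=K[t]^s/LK[t]^s\) with the vector polynomials of degree less than \(d\).
Multiplication by \(t\) is then a block companion matrix \(T\), with identity blocks on the subdiagonal.
Let \(U_i\) be the subspace of polynomials of degree less than \(i\).
Take \(U=U_j\), so that \(m=sj\) and \(n=s(d-j)\), and let \(A,B,C,D\) be the corresponding blocks of \(T\).

Let \(H\) be invariant.
For \(1\le i<d\), multiplication by \(t\) induces an injection
\[
(H\cap U_i)/(H\cap U_{i-1})\longrightarrow(H\cap U_{i+1})/(H\cap U_i).
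\]
So the dimensions of the \(d\) successive quotients are nondecreasing, and \(\dim(H\cap U_j)\le(j/d)\dim H\).
By Lemma~\ref{lem:balanced}, there is \(X\) with \(\cR(X)=u_0v_0^{\mathsf T}\) for some constant vectors \(u_0,v_0\).

Write \((I,tI,\dots,t^{d-1}I)=(\Phi_1,\Phi_2)\), where \(\Phi_1\) consists of the first \(j\) blocks.
Then \((\Phi_1,\Phi_2)(tI-T)=(0,\dots,0,L)\).
With \(G=B-DX\), equation \eqref{eq:graph} gives
\begin{equation}\label{eq:factor}
(0,\dots,0,L)=(\Phi_2-\Phi_1X)(tI-G)+\Phi_1u_0v_0^{\mathsf T},
\end{equation}
where the left-hand side has \(d-j\) blocks.
The first block \(L_1\) of \(\Phi_2-\Phi_1X\) is monic of degree \(j\).

Only the first block row of \(D\) is nonzero.
So \(G\), like \(B\), is block upper Hessenberg with identity blocks on the subdiagonal.
Back substitution therefore yields a block column \(\Psi\), whose \(i\)th block is monic of degree \(d-j-i\), such that all blocks of \((tI-G)\Psi\) vanish except the first.
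This first block \(L_2\) is monic of degree \(d-j\), and the last block of \(\Psi\) is \(I\).
Multiplying \eqref{eq:factor} by \(\Psi\) on the right, we obtain
\[
L=L_1L_2+(\Phi_1u_0)(v_0^{\mathsf T}\Psi).\qedhere
\]
\end{proof}

\begin{remark}
The Jordan block \(J_2(0)\) has no square root over any field.
So \(X^2-J_2(0)\) never vanishes, and \(t^2I-J_2(0)\) has no monic linear factor.
Thus both parts of Theorem~\ref{thm:rank-one} are sharp.
Here \(\rho^*=0\) and \(\rho=1\), so the upper bound in Theorem~\ref{thm:gap} is attained.
The scalar equation \(x^2=2\) over \(\mathbb Q\) shows that \(\rho_F<\rho\) can occur.
\end{remark}

\section{The exact scope of Lin and Wimmer's conjecture}\label{sec:Sylvester}

Now let \(D=0\), so that \(T=M_C\) and \(\rho=\alpha\).
Write \(V_A=U\) and \(V_B=K^n\) for the modules defined by \(A\) and \(B\).
Then
\begin{equation}\label{eq:extension}
0\longrightarrow V_A\longrightarrow V\overset{\pi}{\longrightarrow}V_B\longrightarrow0
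\end{equation}
is an exact sequence of \(K[t]\)-modules, and every extension of \(V_B\) by \(V_A\) arises from some \(C\).
Define integers
\[
a_{p,k}=\frac{\dim\pi\bigl(p^{k-1}\ker_Vp^k\bigr)}{\deg p},
\qquad
b_{p,k}=\frac{n-\dim\pi\bigl(pV+\ker_Vp^{k-1}\bigr)}{\deg p}.
\]
They vanish outside \(\Omega\) and are additive under direct sums of extensions.
By \eqref{eq:Weyr}, they satisfy \(a_{p,k}\le w^B_{p,k}\le b_{p,k}\).

\begin{proposition}\label{prop:Sylvester}
Over every field, \(\alpha\ge\max_{p,k}(b_{p,k}-a_{p,k})\).
If \(K\) is infinite, then
\[
\alpha=\rho^*=\max_{p,k}(b_{p,k}-a_{p,k}).
\]
\end{proposition}

\begin{proof}
For \(\omega=(p,k)\in\Omega\), Lemma~\ref{lem:natural} gives
\[
H_{\{\omega\}}(V)=p^{k-1}\ker_Vp^k,
\qquad
H_{\Omega\setminus\{\omega\}}(V)=pV+\ker_Vp^{k-1}.
\]
So \eqref{eq:system} with \(S=\{\omega\}\) reads \(b_\omega-r\le x_\omega\le a_\omega\).
This proves the lower bound for both \(\alpha\) and \(\rho^*\).
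For the upper bound it suffices to prove
\begin{equation}\label{eq:singletons}
a(S)\le f(S),
\qquad
n-f(\Omega\setminus S)\le b(S),
\end{equation}
since then \(x=a\) satisfies \eqref{eq:system} with \(r=\max_\omega(b_\omega-a_\omega)\).

Fix \(p\), and let \(k_1<\dots<k_s\) be the integers \(k\) with \((p,k)\in S\).
The module \(N=\pi H_S(V)\) contains \(\pi(p^{k_i-i}\ker_Vp^{k_i})\).
Hence \(p^{i-1}N\cap\ker_Np\) contains \(\pi(p^{k_i-1}\ker_Vp^{k_i})\), and \(w^N_{p,i}\ge a_{p,k_i}\) by \eqref{eq:Weyr}.
Summing over \(i\) and \(p\), with weights \(\deg p\), gives the first inequality in \eqref{eq:singletons}.

Next let \(Q=V_B/\pi H_{\Omega\setminus S}(V)\), and decompose \(V\) into primary cyclic summands.
By Lemma~\ref{lem:natural}, the image in \(Q\) of a summand \(K[t]/(p^l)\) is annihilated by \(p^{h_S(p,l)}\).
Thus \(w^Q_{p,i}=0\) for \(i>s\).
For \(i\le s\), the space \(pV+\ker_Vp^{k_i-1}\) is the sum of \(pV\) and the summands \(K[t]/(p^l)\) with \(l<k_i\).
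Its image therefore lies in \(pQ+\ker_Qp^{i-1}\), and \(w^Q_{p,i}\le b_{p,k_i}\) by \eqref{eq:Weyr}.
Summing gives the second inequality.
\end{proof}

Over an infinite field, Proposition~\ref{prop:Sylvester} and Theorem~\ref{thm:SZ} give both sides of \eqref{eq:LW} explicitly.
They thus decide, for each triple, the question raised in \cite{ShiZhangZhang2026}.
We finish with a criterion in terms of \(A\) and \(B\) alone.
The \emph{\(p\)-exponents} of a matrix are the exponents \(l\ge1\) of its elementary divisors \(p^l\), listed with multiplicity.
For \(p=t-\lambda\) they are the sizes of the Jordan blocks at \(\lambda\).

\begin{theorem}\label{thm:pairs}
Let \(K\) be any field.
Identity \eqref{eq:LW} holds for every \(C\in K^{m\times n}\) if and only if, for each \(p\), at least one of the following conditions holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item One of \(A,B\) has at most one \(p\)-exponent.
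\item The \(p\)-exponents of one of \(A,B\) are all equal to some \(e\), and those of the other are either all at most \(e\) or all at least \(e\).
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove sufficiency.
By Proposition~\ref{prop:generators}, \(\alpha\) is the least number of generators of \(V_B/\pi W_0\), taken over the submodules \(W_0\) with \(W_0\cap U=0\).
By this and Theorem~\ref{thm:SZ}, each of \(\alpha\) and \(\gamma\) is the maximum of its values on the primary components of \eqref{eq:extension}.
A component on which \(V_A\) or \(V_B\) vanishes contributes zero to both.
We may therefore assume that \(V\) is \(p\)-primary.
Replacing \((A,B,C)\) by \((B^{\mathsf T},A^{\mathsf T},C^{\mathsf T})\) changes neither \(\alpha\) nor \(\gamma\).
So we may also assume that \(B\) is the matrix mentioned first in (i) or (ii).

In case (i), taking \(W_0=0\) gives \(\alpha\le1\), and Proposition~\ref{prop:basic} gives \(\alpha=\gamma\).

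In case (ii), \(V_B\) is free over the local ring \(\Lambda_e=K[t]/(p^e)\).
Consider the homomorphism
\[
\partial:V_B\to V_A/p^eV_A,
\qquad
\partial(\pi v)=p^ev+p^eV_A,
\]
and let \(c\) be the least number of generators of its image.
By Nakayama's lemma, any \(\Lambda_e\)-basis of \(V_B\) has \(c\) members whose images generate \(\im\partial\).
After subtracting combinations of these, we may assume that the other members lie in \(\ker\partial\).
Each of the latter has a preimage in \(V\) annihilated by \(p^e\).
These preimages generate a submodule \(W_0\) on which \(\pi\) is injective, so \(\alpha\le c\).
It remains to show that \(\gamma\ge c\).

If all \(p\)-exponents of \(A\) are at most \(e\), then \(p^eV\cong\im\partial\).
Hence \(w^{M_C}_{p,e+1}=c\), whereas \(w^{M_0}_{p,e+1}=0\).
If they are all at least \(e\), then \(V_A/p^eV_A\) is free over \(\Lambda_e\), and the Smith form of \(\partial\) has exactly \(c\) nonzero entries.
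So \(\coker\partial\) has exactly \(w^A_{p,e}-c\) summands \(\Lambda_e\).
The exact sequence of \(\Lambda_e\)-modules
\[
0\longrightarrow\coker\partial\longrightarrow V/p^eV\longrightarrow V_B\longrightarrow0
\]
splits, and therefore \(w^{M_C}_{p,e}=w^{M_0}_{p,e}-c\).
In both cases Theorem~\ref{thm:SZ} gives \(\gamma\ge c\).

We now prove necessity.
For integers \(\kappa,\nu>e\ge0\), let \(E(\kappa,\nu,e)\) be the module with generators \(u,v\) and relations
\[
p^\kappa u=0,
\qquad
p^\nu v=p^eu.
\]
It is an extension of \(K[t]/(p^\nu)\) by \(K[t]u\cong K[t]/(p^\kappa)\).
It is also the direct sum of the cyclic modules generated by \(v\) and \(u-p^{\nu-e}v\), whose annihilators are \((p^{\kappa+\nu-e})\) and \((p^e)\).
Put \(s=\min\{\kappa,\nu\}\) and \(l=\max\{\kappa,\nu\}\).
The Weyr characteristic of this module, minus that of the split extension, is
\begin{equation}\label{eq:difference}
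-1\text{ for }e<k\le s,
\qquad
+1\text{ for }l<k\le s+l-e,
\qquad
0\text{ otherwise}.
\end{equation}
Moreover, for \(e<k\le s+l-e\), the space \(p^{k-1}\ker p^k\) is generated by \(p^{\kappa+\nu-e-1}v\), and \(\im p+\ker p^{k-1}\) is generated by \(pv\) and \(u-p^{\nu-e}v\).
Hence
\begin{equation}\label{eq:ab}
a_{p,k}=0,
\quad
b_{p,k}=1
\qquad\text{for }e<k\le s+l-e.
\end{equation}

Suppose that (i) and (ii) both fail for \(p\).
Then each matrix has at least two \(p\)-exponents.
Let \(\kappa_1,\nu_1\) be the largest and \(\kappa_2,\nu_2\) the smallest \(p\)-exponents of \(A,B\), respectively.
Put \(s_i=\min\{\kappa_i,\nu_i\}\) and \(l_i=\max\{\kappa_i,\nu_i\}\).
We claim that \(s_2<s_1\) and \(l_2<l_1\).
This is clear if \(\kappa_2<\kappa_1\) and \(\nu_2<\nu_1\).
If \(\kappa_1=\kappa_2\), then the failure of (ii) gives \(\nu_2<\kappa_1<\nu_1\), and the claim follows.
The case \(\nu_1=\nu_2\) is symmetric.

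Choose \(C\) so that \eqref{eq:extension} is the direct sum of
\[
E(\kappa_1,\nu_1,s_2),
\qquad
E(\kappa_2,\nu_2,s_2-1),
\]
and a split extension.
By \eqref{eq:difference}, the first summand contributes \(-1\) to \(w^{M_C}-w^{M_0}\) only for \(k>s_2\), and \(+1\) only for \(k>l_1\).
The second contributes \(-1\) only for \(k=s_2\), and \(+1\) only for \(k=l_2+1\le l_1\).
Thus \(\gamma\le1\) by Theorem~\ref{thm:SZ}.
On the other hand, \eqref{eq:ab} applies to both summands at \(k=s_2+1\).
So \(\alpha\ge2\) by Proposition~\ref{prop:Sylvester}.
\end{proof}

\begin{remark}
The two cases treated in \cite{FerranteWimmer2013} fall under \textup{(i)} and under \textup{(ii)} with \(e=1\).
Theorem~\ref{thm:pairs} shows in particular that semisimplicity for just one of the two matrices is enough, as was proved for a scalar matrix in \cite[Lemma~4.1]{ShiZhangZhang2026}.
The construction in the proof generalizes the counterexample of \cite{ShiZhangZhang2026}, which is the case \(p=t\), \(\kappa_1=\nu_1=2\), \(\kappa_2=\nu_2=1\).
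\end{remark}

\section{Conclusion}

Over an infinite field, the minimal rank of a Riccati residual is determined by the ranks \(f(S)\), through the integer system \eqref{eq:system}.
Dropping integrality and rounding up changes the answer by at most one.
This accounts for the near independence of the ground field, for the approximation algorithm over \(\mathbb Q\), and for the rank-one bounds of Section~\ref{sec:rank-one}.
For the Sylvester equation the one-element sets \(S\) suffice, and the pairs \((A,B)\) that satisfy Lin and Wimmer's identity for all \(C\) are now known over every field.

Two problems remain open here.
We do not know whether the implication (c)\(\Rightarrow\)(a) of Theorem~\ref{thm:main} holds over all finite fields.
We have also not treated the minimization over symmetric or Hermitian \(X\), where the complement of \(U\) is required to be Lagrangian.

\end{document}
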